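# HIGHER-ORDER CONDITIONS FOR A MINIMAX WITH A SINGLE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

A Fritz John form of the higher-order condition of Luu and Oettli, for minimax problems with compact index sets, is proved without their regularity condition. For data with polynomial majorants at an interior point of the abstract constraint set, one multiplier satisfies Legendre conditions of all orders covered by the majorants. For majorants of finite rank, the conditions of odd order hold exactly, with one multiplier, on the critical directions satisfying a bounded number of equations of lower odd degree. From order five on, these directions must lie in a subspace on which the even terms of order at least four are critical.

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ G(x)\le 0\},\qquad F:=\sup_{\alpha\in Q}f_\alpha,\quad G:=\sup_{\beta\in B}g_\beta,$$

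where $C$ is a subset of a real normed space $X$ and $Q,B$ are compact. Given a local minimiser $x_0$, let $Q_0,B_0$ be the sets of indices attaining the two suprema at $x_0$, and let $K_C(x_0)$ be the contingent cone.

Luu and Oettli [15, Theorem 2.4] use approximations $\varphi^{(i)}_\alpha$ $(i\le k)$ of $f_\alpha$ and $\varphi^{(j)}_\beta$ $(j\le k')$ of $g_\beta$ to prove

$$\max_{\alpha\in Q_0}\varphi_\alpha^{(k)}(d)\ge0\qquad\forall d\in M(x_0).\tag{1}$$

Here $M(x_0)$ consists of the $d\in K_C(x_0)$ with $\varphi^{(i)}_\alpha(d)\le0$ on $Q_0$ for $i<k$ and $\varphi^{(j)}_\beta(d)\le0$ on $B_0$ for $j\le k'$. Their regularity condition includes $M(x_0)\subseteq\operatorname{cl}\widetilde M(x_0)$, where $\widetilde M(x_0)$ is defined by the corresponding strict inequalities.

In Section 2 we show that this regularity condition forces $k=1$, and we give a version that does without it. Our main purpose is then to strengthen the conclusion. The index $\alpha$ in (1) depends on both the direction and the order, and we seek one multiplier that depends on neither. For $x_0\in\operatorname{int}C$ and polynomial majorants, Theorem 3.3 provides one for asymptotic conditions, with arbitrary compact index sets. Theorem 4.2 provides one for exact conditions of odd order, when the majorants have finite rank. The results of odd order involve a subspace on which the higher even terms are critical, and Example 4.7 shows that Theorem 4.2 fails without it. Equality constraints are not treated.

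Higher-order rules with multipliers depending on the variation go back at least to [10], and the envelope effect of infinitely many inequalities to Kawasaki [12]. The closest predecessors of our results are the second-order theorems of Milyutin [16], Agrachev and Sarychev [1] and Arutyunov [2]. For finitely many constraints, these give a multiplier whose Hessian is nonnegative on a subspace of finite codimension. Higher-order open mapping theorems are known in corank one [4, 5] and, at order three, in the presence of a regular zero [4]. A single multiplier for forms of even degree with a special sign pattern is obtained in [11]. We know of no earlier rule with one multiplier for arbitrarily many orders in the present generality.

Our use of parity comes from Birch's work on forms of odd degree [3]. Other borrowed tools are credited where they occur.

## 2. Necessary Conditions Without Regularity

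Throughout, $x_0$ is feasible and $F(x_0)$ is finite. The spaces $Q,B$ are nonempty and compact, and $f_\alpha(x_0)$, $g_\beta(x_0)$ are upper semicontinuous in the index. Let $\Gamma$ be the disjoint union of $Q$ and $B$, and put

$$h_\alpha:=f_\alpha-F(x_0),\quad h_\beta:=g_\beta,\quad u(\gamma):=-h_\gamma(x_0),\quad \Gamma_0:=\{\gamma\mid u(\gamma)=0\}.$$

Then $u\ge0$ is lower semicontinuous, $\Gamma_0$ is compact, and $Q_0\subseteq\Gamma_0\subseteq Q_0\cup B_0$. If $x_0$ is a local minimiser, then

$$\sup_{\gamma\in\Gamma}h_\gamma(x)\ge0\quad\text{for all }x\in C\text{ near }x_0.\tag{2}$$

We write $\mathcal C(\Gamma)$ for the continuous real functions on $\Gamma$ with the supremum norm.

**Lemma 2.1.** *Let $\theta>0$, and let $v\in\mathcal C(\Gamma)$ be negative on $\Gamma_0$. There is $\delta>0$ such that $\tau v-\theta u\le-\delta\tau$ on $\Gamma$ for all small $\tau>0$.*

**Proof:** Choose $\delta$ so that the open set $\{v<-\delta\}$ contains $\Gamma_0$. On its compact complement, $u$ has a positive lower bound and $v$ is bounded. ∎

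Put $k(\gamma):=k$ on $Q$ and $k(\gamma):=k'$ on $B$. The following is the content of 2.1(b), 2.1(c) and 2.2 in [15].

**Basic Assumption 2.2.** *For $d\in K_C(x_0)$, each $\varphi^{(i)}_\gamma(d)$ is continuous in $\gamma$. Any sequences $d_n\to d$, $t_n\downarrow0$ with $x_n:=x_0+t_nd_n\in C$ have subsequences along which, uniformly in $\gamma$, we have $\varphi_\gamma^{(i)}(d_n)\le\varphi_\gamma^{(i)}(d)+o(1)$ and*

$$h_\gamma(x_n)\le-u(\gamma)+\sum_{i<k(\gamma)}t_n^i\varphi^{(i)}_\gamma(d_n)+t_n^{k(\gamma)}\big(\varphi_\gamma^{(k(\gamma))}(d)+o(1)\big).$$

Call $d$ *critical* if, for some such sequences and some $\theta<1$,

$$\sum_{i<k(\gamma)}t_n^i\varphi^{(i)}_\gamma(d_n)\le\theta u(\gamma)+o\big(t_n^{k(\gamma)}\big)\quad\text{uniformly in }\gamma.$$

If $\Gamma$ is finite and $x_0\in\operatorname{int}C$, every $d\in M(x_0)$ is critical.

**Theorem 2.3.** *Let $x_0$ be a local minimiser for* (P), *and let 2.2 hold. Then*

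(a) $\max_{\Gamma_0}\varphi^{(1)}_\gamma(d)\ge0$ *for every $d\in K_C(x_0)$;*

(b) $\max_{\Gamma_0}\varphi^{(k(\gamma))}_\gamma(d)\ge0$ *for every critical $d$.*

**Proof:** Along suitable subsequences, 2.2 gives, uniformly in $\gamma$,

$$h_\gamma(x_n)\le-u(\gamma)+t_n\big(\varphi^{(1)}_\gamma(d)+o(1)\big).$$

For critical $d$ it also gives

$$h_\gamma(x_n)\le-(1-\theta)u(\gamma)+t_n^{k(\gamma)}\big(\varphi_\gamma^{(k(\gamma))}(d)+o(1)\big).$$

If either conclusion failed, Lemma 2.1 would contradict (2). ∎

**Corollary 2.4.** *Suppose in addition that all $\varphi^{(i)}_\gamma$ vanish at $0$ and that $M(x_0)\subseteq\operatorname{cl}\widetilde M(x_0)$. Then $k=1$. If $\max_{Q_0}\varphi_\alpha^{(1)}$ is upper semicontinuous, then* (1) *holds.*

**Proof:** Since $0\in M(x_0)$, the set $\widetilde M(x_0)$ is nonempty. For $k\ge2$, any of its elements contradicts (a). For $k=1$, a direction violating (1) can be moved into $\widetilde M(x_0)$ by semicontinuity, again contradicting (a). ∎

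Thus Theorem 2.3 contains [15, Theorem 2.4].

## 3. One Multiplier for All Orders

From now on $x_0\in\operatorname{int}C$, $k'=k$, and $\Gamma$ is Hausdorff. A *form* $q$ of degree $i$ is the diagonal of a continuous symmetric $i$-linear map. We write $q(x^a,y^{i-a})$ for the value of that map with $x$ repeated $a$ times and $y$ repeated $i-a$ times.

**Basic Assumption 3.1.** *There are real forms $P_i(\cdot)(\gamma)$ of degrees $i=1,\dots,k$, continuous in $\gamma$ in norm, and a number $\theta>0$, such that*

$$h_\gamma(x_0+x)\le-\theta u(\gamma)+\sum_{i=1}^kP_i(x)(\gamma)+o(\|x\|^k)\quad\text{uniformly in }\gamma.$$

For $r>1$ let

$$D^r:=\Big\{v\in\mathcal C(\Gamma)\ \Big|\ \sup_\Gamma(\tau v-u)\le o(\tau^r)\text{ as }\tau\downarrow0\Big\}.$$

This is a convex cone. Rescaling $\tau$ shows that

$$\tau v\le\eta u+o(\tau^r)\quad\text{uniformly on }\Gamma\qquad(v\in D^r,\ \eta>0).\tag{3}$$

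Our critical cone is

$$M:=\{d\in X\mid P_i(d)\in D^{k/i}\ \ \forall i<k\}.$$

A linear subspace $E\subseteq X$ is *admissible* if, for each even $i$ with $4\le i<k$,

$$\sup\{\tau P_i(d)(\gamma)-u(\gamma)\mid\gamma\in\Gamma,\ d\in E,\ \|d\|\le1\}\le o(\tau^{k/i}).$$

For finite $\Gamma$, the cone $D^r$ consists of the functions nonpositive on $\Gamma_0$. Admissibility then means that these even terms are nonpositive on $E$ for the active indices.

A *multiplier* is a Radon probability measure $\lambda$ on $\Gamma_0$. The terms of its Lagrangian are $L_i(x):=\int P_i(x)\,d\lambda$.

**Definition 3.2.** A bounded net $(d_\nu)$ in $X$ is *$j$-null* if $q(d_\nu)\to0$ for every real form $q$ of positive degree less than $j$.

For odd $j\ge3$, a bounded net in $E$ is *$j$-critical* if $q(d_\nu)\to0$ for every real form of *odd* degree less than $j$, and all cluster points of $P_2(d_\nu)$ lie in $D^{j/2}$.

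Let $\Lambda$ be the set of multipliers satisfying

$$\liminf_\nu L_j(d_\nu)\ge0\quad\text{for every }j\le k\text{ and every }j\text{-null net}.\tag{4}$$

For $j=1$, (4) says that $L_1=0$. For $j=2$ it is the Legendre condition along bounded weakly null nets.

**Theorem 3.3.** *Let $x_0$ be a local minimiser for* (P), *and let 3.1 hold.*

(a) *The set $\Lambda$ is nonempty. For every $d\in M$ there is $\lambda\in\Lambda$ with $L_k(d)\ge0$.*

(b) *Let $k$ be odd and $E$ admissible. There is one $\lambda\in\Lambda$ such that $L_j(d_\nu)\to0$ for every odd $j$ with $3\le j\le k$ and every $j$-critical net in $E$.*

**Proof:** By polarisation and the Arzelà–Ascoli theorem, the multilinear map associated with $P_i$ sends bounded sets to relatively compact subsets of $\mathcal C(\Gamma)$. Its limits along bounded universal nets therefore exist.

Let $\mathcal V_0$ be the set of limits of $P_j(d_\nu)$ along universal $j$-null nets, $j\le k$. In case (a) put $\mathcal V_1:=\{P_k(cd)\mid c\ge0\}$. In case (b) let $\mathcal V_1$ be the set of limits of $P_j(d_\nu)$ along universal $j$-critical nets, for odd $j$ with $3\le j\le k$. We claim that

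$$\max_{\Gamma_0}v\ge0\quad\text{for every finite sum }v\text{ of elements of }\mathcal V_0\cup\mathcal V_1.\tag{5}$$

Write $v=v_1+\dots+v_n$, where $v_l\in\mathcal V_1$ for $l\le m$ and $v_l\in\mathcal V_0$ for $l>m$. Let $v_l$ come from a net $z^l$ of order $j_l$. In case (a) we may take $m=1$, $j_1=k$ and $z^1$ constantly equal to $cd$. For $0<t\le1$ put

$$x:=\sum_{l\le n}t^{k/j_l}z^l,\qquad x':=\sum_{l\le m}t^{k/j_l}z^l,$$

with the indices of the nets varying independently. Uniformly in those indices, $x$ and $x'$ are $O(t)$.

Expand $\sum_iP_i(x)$. A term of degree $a_l$ in $z^l$ $(l\le n)$ carries the factor $t^{kw}$, where $w:=\sum_l a_l/j_l$. Terms with $w>1$ are uniformly $o(t^k)$.

Keeping $t$ fixed, take the limits along $z^n,\dots,z^1$ in turn; for such iterated limits of polynomials, compare [8]. Fix $\gamma$ and the variables preceding $z^l$. After the later limits have been taken, a term is a form of degree $a_l$ in $z^l$, since it comes from a pointwise limit of uniformly bounded multilinear maps. Its iterated limit is therefore zero in each of the cases

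$$l>m,\ 0<a_l<j_l;\qquad\text{or, in (b),}\quad l\le m,\ a_l\text{ odd},\ a_l<j_l.\tag{6}$$

If $w\le1$ and $a_l\ge j_l$, the term must be $t^kP_{j_l}(z^l)$. Hence the terms involving some $l>m$ contribute $t^k\sum_{l>m}v_l+o(t^k)$ to the limit.

It remains to treat $\sum_iP_i(x')$. Let $\eta>0$. In case (a), (3) bounds each term with $i<k$ by $\eta u+o(t^k)$, and the last term is $t^kv_1$. In case (b) there are three kinds of term.

* If $i$ is odd, every term of $P_i(x')$ has some odd $a_l$. By (6), the odd orders together contribute $t^k\sum_{l\le m}v_l+o(t^k)$.
* If $i=2$, (6) removes the mixed terms. What remains is $\sum_{l\le m}t^{2k/j_l}b_l$ with $b_l\in D^{j_l/2}$. By (3), each summand is at most $\eta u+o(t^k)$.
* If $i\ge4$ is even, then $x'/t$ lies in a fixed bounded subset of $E$. Admissibility gives $P_i(x')\le\eta u+o(t^k)$ uniformly.

Take $\eta$ small and pass to the iterated limit in the inequality given by (2) and 3.1. We obtain

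$$0\le\sup_\Gamma\big(t^kv-\tfrac12\theta u\big)+o(t^k).$$

Lemma 2.1 now gives (5).

The sums in (5), restricted to $\Gamma_0$, form a convex cone disjoint from the open cone of negative functions. Separation gives a multiplier $\lambda$ that is nonnegative on $\mathcal V_0\cup\mathcal V_1$. Every net has a universal subnet realising a given lower limit, so $\lambda\in\Lambda$. This proves (a), and $d=0$ shows that $\Lambda\ne\emptyset$.

In (b) we get $\liminf L_j(d_\nu)\ge0$. The net $(-d_\nu)$ is also $j$-critical and $L_j$ is odd, so the limit is zero. ∎

The set $\Lambda$ is weak* compact. Hence, if 3.1 holds for every $k$ with the same forms $P_i$, one multiplier satisfies (4) for all $j\in\mathbb N$.

If some $P_1(w)$ is negative on $\Gamma_0\cap B$, then $L_1=0$ forces $\lambda(Q_0)>0$. In that case (a) gives (1), with $\varphi^{(k)}=P_k$, for every $d\in M$ with $P_k(d)\le0$ on $\Gamma_0\cap B$.

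**Example 3.4:** In $\ell_k$, forms of degree less than $k$ are weakly sequentially continuous [17]. For $X=\ell_k$ there is therefore one multiplier with $\liminf L_k(d_n)\ge0$ for *all* weakly null sequences. This holds for even as well as odd $k$.

**Example 3.5:** In Hilbert space, equations of odd degree do not suffice at even orders $k\ge4$. On $\ell_2\times\ell_2$ put $a=\|x\|^2$ and $b=\|y\|^2$, and take $G\equiv-1$ and

$$f_1=a(b-a)(a+b)^{k/2-2},\qquad f_2=b(a-b)(a+b)^{k/2-2}.$$

The origin is a minimiser, $M=X$, and $X$ is admissible. Every $L_k$ equals a negative constant on the unit sphere of one of the two factors. By the Borsuk–Ulam theorem, any finitely many forms of odd degree have a common zero on that sphere.

## 4. Exact Conditions of Odd Order

The conditions along nets have no content beyond first order when $X$ is finite-dimensional. We now replace the limits by equalities, with a bound independent of $X$.

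**Assumption 4.1** (rank at most $s$). *There are a continuous map $c:\Gamma\to\mathbb R^s$ and forms $p_i:X\to\mathbb R^s$ such that $P_i(x)(\gamma)=\langle c(\gamma),p_i(x)\rangle$ for $i\le k$.*

**Theorem 4.2.** *For odd $k\ge3$ and $s\ge1$ there is a number $N(k,s)$ with the following property. Let $x_0$ be a local minimiser for* (P), *let 3.1 and 4.1 hold, and let $E$ be admissible. Then there are one multiplier $\lambda$, carried by at most $s+1$ indices, and at most $N(k,s)$ real forms of odd degree on $X$ such that*

(i) $L_1=0$, *and* $L_2\ge0$ *on* $Z_2$;

(ii) $L_j(d)=0$ *for every odd $j\le k$ and every $d\in E\cap Z_j$ with $P_2(d)\in D^{k/2}$.*

*Here $Z_j$ is the common zero set of those of the forms that have degree less than $j$. In particular, $L_k=0$ on $M\cap E\cap Z_k$.*

By the Borsuk–Ulam theorem, $Z_j$ contains a nonzero point of every subspace of dimension greater than $N(k,s)$. The set $Z_2=Z_3$ is a closed linear subspace. Our proof gives a very large $N(k,s)$, and we do not know its least value.

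We need three lemmas. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. A form of finite index $r$ is nonnegative on the orthogonal complement, with respect to the form, of such a subspace of dimension $r$. We write $\sigma_K$ for the support function of $K$.

The first lemma is a version of Arutyunov's theorem, proved by his penalty method [2].

**Lemma 4.3.** *Let $p:R\to\mathbb R^s$ be a quadratic map on a vector space, and let $K\subseteq\mathbb R^s$ be nonempty, compact and convex. Suppose that $\sigma_K(v+p(y))\ge\delta$ for all $y\in R$. Then there is $\mu\in K$ with $\langle\mu,v\rangle\ge\delta$ such that $\langle\mu,p\rangle$ has index at most $s$.*

**Proof:** Both conditions on $\mu$ are closed. By the finite intersection property we may assume that $R$ is a finite-dimensional Euclidean space. The function

$$\sigma_\varepsilon(w):=\max_{\mu\in K}\big(\langle\mu,w\rangle-\varepsilon|\mu|^2\big)$$

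is continuously differentiable, and its gradient is the maximiser. Let $y$ minimise $\sigma_\varepsilon(v+p(y))+\varepsilon|y|^2$, and put $\mu_\varepsilon:=\nabla\sigma_\varepsilon(v+p(y))$.

Differentiating in the direction $y$ gives $\langle\mu_\varepsilon,p(y)\rangle=-\varepsilon|y|^2$. Hence

$$\langle\mu_\varepsilon,v\rangle\ge\sigma_\varepsilon(v+p(y))\ge\delta-O(\varepsilon).$$

If $p(y,z)=0$, then $p(y+\tau z)=p(y)+\tau^2p(z)$, and minimality gives $\langle\mu_\varepsilon,p(z)\rangle+\varepsilon|z|^2\ge0$. These $z$ form a subspace of codimension at most $s$. Any cluster point of $\mu_\varepsilon$ as $\varepsilon\downarrow0$ has the required properties. ∎

Let $R$ be a subspace of $X$. A point $z$ of the complexification $R_{\mathbb C}$ is *singular* for a form $f$ if $f'(z)$ vanishes on $R_{\mathbb C}$. The next lemma adapts a theorem of Kazhdan, Lampert and Polishchuk [13, Theorem 1.4] to normed spaces.

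**Lemma 4.4.** *Let $f$ be a real form of degree $\kappa\ge2$ on $X$. Suppose that every $(r+1)$-dimensional subspace of $R_{\mathbb C}$ contains a nonzero singular point. Then $f$ agrees on $R$ with a sum of at most $2r(\kappa-1)$ products, each of two real forms on $X$ whose degrees are positive and add up to $\kappa$.*

**Proof:** Choose a subspace $H\subseteq R_{\mathbb C}$ of largest dimension $r'\le r$ that has no nonzero singular point. If $r'=0$, then $f$ vanishes on $R$, so assume $r'>0$. By maximality, $x+H$ contains a singular point for every $x\in R_{\mathbb C}$.

The derivatives $\partial_vf$, $v\in R_{\mathbb C}$, form a linear system without common zeros in $H\setminus\{0\}$. Hence some $r'$ of them have no common zero there. Call this tuple $\Phi$. By Bézout's theorem, for each $x\in X_{\mathbb C}$ the equation $\Phi(x+e)=0$ has exactly $(\kappa-1)^{r'}$ solutions $e\in H$, counted with multiplicity.

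Choose $\bar x\in R_{\mathbb C}$ with the largest number of distinct solutions. For $x\in X_{\mathbb C}$ near $\bar x$, the solutions form clusters around those for $\bar x$. By the residue formula [9, Chapter 5], the barycentres $e^1(x),\dots,e^m(x)$ of the clusters are holomorphic functions of the finitely many coefficients of $\Phi(x+\cdot)|_H$. Those coefficients are continuous polynomials in $x$. For $x\in R_{\mathbb C}$ each cluster is a single point, by the choice of $\bar x$.

For some $l$, the point $x+e^l(x)$ is singular for all $x$ in a ball of $R_{\mathbb C}$ about $\bar x$. Otherwise we could choose $v_1,\dots,v_m$ so that none of the holomorphic functions $\partial_{v_l}f(x+e^l(x))$ vanishes identically on the ball, although their product does. This contradicts the identity theorem.

Write $e:=e^l$. Translating $\bar x$ along $H$, we may assume that $e(\bar x)=0$. The expansion of $f$ about the singular point $x+e(x)$ gives

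$$f(x)=\sum_{a\ge2}\binom\kappa a f\big((x+e(x))^{\kappa-a},(-e(x))^a\big)=\sum_{i=1}^{r'}e_i(x)\psi_i(x)$$

for $x\in R_{\mathbb C}$ near $\bar x$. Here the $e_i$ are the coordinates of $e$. All $e_i$ and $\psi_i$ are holomorphic near $\bar x$ in $X_{\mathbb C}$ and vanish at $\bar x$.

Compare the homogeneous terms of degree $\kappa$ in the Taylor expansions at $\bar x$. This yields

$$f=\sum_{i=1}^{r'}\sum_{a=1}^{\kappa-1}e_i^{(a)}\psi_i^{(\kappa-a)}\quad\text{on }R_{\mathbb C},$$

where the Taylor terms on the right are continuous forms on $X_{\mathbb C}$. Take real parts. ∎

The third lemma is Schmidt's regularisation [18]. For forms of odd degree in finite dimensions, see Lampert and Snowden [14].

**Lemma 4.5.** *Let $n_0$ real forms of odd degrees at most $k$ on $X$ be given, and let $R$ be a subspace of $X$. There are real forms $q=(q_1,\dots,q_e)$ of odd degrees at most $k$ on $X$, with $e$ bounded in terms of $k$ and $n_0$, such that*

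(a) *each given form agrees on $R$ with a homogeneous combination $\sum_lq_lr_l$, where the $r_l$ are forms or constants;*

(b) *there is $z\in R$ with $q(z)=0$ and $q'(z)R=\mathbb R^e$.*

**Proof:** Start with the given forms as $q$, and suppose that (b) fails. We claim that there is a nontrivial linear combination $f$ of the $q_l$ of one degree $\kappa$ with the following property:

($*$) either $\kappa=1$ and $f|_R=0$, or $\kappa\ge3$ and $f$ satisfies the hypothesis of Lemma 4.4 with $r=2e$.

First let $\dim R=n<\infty$. We use the dimension theory of semialgebraic sets [6]. By the Borsuk–Ulam theorem, the cone $Z:=\{z\in R\mid q(z)=0\}$ meets every $(e+1)$-dimensional subspace nontrivially. Hence $\dim Z\ge n-e$.

Each $z\in Z$ satisfies $\langle\mu,q\rangle'(z)|_R=0$ for some unit vector $\mu\in\mathbb R^e$. By the fibre dimension theorem, for some fixed $\mu$ this equation has a nonempty solution set of dimension at least $n-2e$. Let $\kappa$ be the largest degree of a $q_l$ with $\mu_l\ne0$, and let $f$ be the part of $\langle\mu,q\rangle$ of degree $\kappa$.

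If $\kappa=1$, then $f|_R=0$. Let $\kappa\ge3$, and suppose that a subspace $H\subseteq R_{\mathbb C}$ of dimension $2e+1$ has no nonzero singular point of $f$. On each translate of $H$, the complex solutions of the equation form a bounded algebraic set, hence a finite one. The solution set then has dimension at most $n-2e-1$, a contradiction. This proves the claim in finite dimensions.

For general $R$, (b) fails on every finite-dimensional subspace. The unit coefficient vectors giving ($*$) on such a subspace form a nonempty compact set, which shrinks as the subspace grows. Take a vector common to all these sets. It gives ($*$) on $R$; for $\kappa\ge3$ this uses compactness of the unit sphere of each $(2e+1)$-dimensional subspace.

Now delete one $q_l$ that occurs in $f$. If $\kappa\ge3$, add the factor of odd degree from each product supplied by Lemma 4.4. This preserves (a), and it replaces one form by at most $4e(k-1)$ forms of smaller degree.

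Repeat while (b) fails. The possible lists of degrees form a finitely branching tree with no infinite branch, so the tree is finite. The process therefore stops, with $e$ bounded as asserted. The empty system satisfies (b). ∎

**Proof of Theorem 4.2:** "Boundedly many" will mean bounded in terms of $k$ and $s$. Put

$$D:=\{b\in\mathbb R^s\mid\langle c(\cdot),b\rangle\in D^{k/2}\},\qquad K:=\operatorname{conv}c(\Gamma_0),$$

$$m:=s(k+1)/2,\qquad n:=(m+1)(s+1).$$

*Step 1: reduction of the quadratic term.* We use facial reduction in the sense of [7]. Start with $R:=E$ and $U:=\mathbb R^s$, so that $p_2(R)\subseteq U$.

Suppose that some nonzero $\mu\in U$ is nonpositive on $D\cap U$ and that $\langle\mu,p_2\rangle$ has index at most $sn$ on $R$. This form is nonnegative on a subspace $\widehat R\subseteq R$ cut out by at most $sn$ continuous linear functionals. Its zeros in $\widehat R$ form a subspace, which contains every $d\in\widehat R$ with $p_2(d)\in D$. Replace $R$ by this subspace and $U$ by $U\cap\mu^\perp$.

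After at most $s$ repetitions, we still have $p_2(R)\subseteq U$, and the following hold.

(A) Every $d\in E$ with $p_2(d)\in D$ that is annihilated by the chosen functionals lies in $R$.

(B) If $0\ne\mu\in U$ is nonpositive on $D\cap U$, then $\langle\mu,p_2\rangle$ has index greater than $sn$ on $R$.

*Step 2: correction of the quadratic term.* Let $\widetilde R$ have codimension at most $s(n-1)$ in $R$. Then $p_2(\widetilde R)-(D\cap U)$ is dense in $U$. Indeed, suppose that for some $b\in U$,

$$\operatorname{dist}(p_2(y)-b,\,D\cap U)\ge\delta>0\qquad\forall y\in\widetilde R.$$

On $U$, the distance to $D\cap U$ is the support function of the set of $\mu\in U$ with $|\mu|\le1$ that are nonpositive on $D\cap U$. Lemma 4.3 gives a nonzero $\mu$ in this set with index at most $s$ on $\widetilde R$. Its index on $R$ is then at most $sn$, contrary to (B).

The space $U$ is positively spanned by $s+1$ vectors, and this property survives small perturbations within $U$. By density, we can successively choose $y_{lj}\in R$ and $g_{lj}\in D\cap U$, for $0\le l\le m$ and $0\le j\le s$, with two properties:

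* $p_2(y_{lj},y_{l'j'})=0$ whenever $(l,j)\ne(l',j')$;
* for each $l$, the vectors $b_{lj}:=p_2(y_{lj})-g_{lj}$ positively span $U$.

Let $W$ be the span of the $y_{lj}$, and put $R':=\{d\in R\mid p_2(d,W)=0\}$.

Given $d\in R'$, write $-p_2(d)=\sum_j\omega_{lj}b_{lj}$ for each $l$, with $0\le\omega_{lj}\le\text{const}\cdot\|d\|^2$. For $\xi$ in the unit sphere of $\mathbb R^{m+1}$, put

$$y(\xi):=\sum_{l,j}\xi_l\sqrt{\omega_{lj}}\,y_{lj}.$$

Then

$$p_2(d+y(\xi))=\sum_{l,j}\xi_l^2\,\omega_{lj}\,g_{lj}.\tag{7}$$

The differences $p_i(d+y(\xi))-p_i(d-y(\xi))$, for odd $i\le k$, define a continuous odd map from the sphere to $\mathbb R^m$. By the Borsuk–Ulam theorem it has a zero. For the corresponding $y=y(\xi)$, only terms even in $y$ remain:

$$p_i(d+y)=\sum_{a\text{ odd}}\binom ia p_i(d^a,y^{i-a})\qquad(i\le k\text{ odd}).\tag{8}$$

*Step 3: regularisation of the odd terms.* For odd $a\le i\le k$ with $i$ odd, list the components of the forms $d\mapsto p_i(d^a,y_1,\dots,y_{i-a})$, where $y_1,\dots,y_{i-a}$ run through the $y_{lj}$. There are boundedly many of these. Apply Lemma 4.5 to them on $R'$, obtaining forms $q_l$ of degrees $k_l$ $(l\le e)$ and a point $z$. In particular, for odd $i$,

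$$p_i=\sum_{k_l=i}q_l\,v_l+\sum_{k_l<i}q_l\,r_{il}\quad\text{on }R',\tag{9}$$

with vectors $v_l\in\mathbb R^s$ and $\mathbb R^s$-valued forms $r_{il}$.

Choose a subspace $V\subseteq R'$ of dimension at most $e+1$ with $z\in V$ and $q'(z)V=\mathbb R^e$. For small $w\in\mathbb R^e$ and all $0<t\le1$, the submersion theorem gives $d_t\in V$ with

$$\|d_t-z\|\le1,\qquad q_l(d_t)=t^{k-k_l}w_l\quad(l\le e).$$

Let $y_t\in W$ be the correction of $d_t$ from Step 2. It is bounded in $t$.

By Lemma 4.5(a), every listed form of degree $a$ is $O(t^{k-a})$ at $d_t$. Hence (8) and (9) give

$$\sum_{i\text{ odd}}t^ip_i(d_t+y_t)=t^k\sum_lw_lv_l+O(t^{k+2}).\tag{10}$$

For even $i$ and any $\eta>0$ we have

$$t^iP_i(d_t+y_t)\le\eta u+o(t^k).\tag{11}$$

For $i=2$ this follows from (3) and (7), because the coefficients in (7) are nonnegative and bounded. For $i\ge4$ it follows from admissibility, because $d_t+y_t$ is bounded in $E$.

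*Step 4: the multiplier.* Let

$$Y:=\{y'\in X\mid p_{i+1}(x^i,y')=0\ \ \forall x\in V+W,\ 0\le i<k/2\}.$$

This subspace is cut out by boundedly many continuous linear functionals. For $y'\in Y$ and $x'\in X$, put

$$x_t:=t(d_t+y_t)+t^{k/2}y'+t^kx'.$$

The terms linear in $y'$ of order less than $t^k$ vanish, so

$$\sum_ip_i(x_t)=\sum_it^ip_i(d_t+y_t)+t^k\big(p_2(y')+p_1(x')\big)+o(t^k).$$

Combining this with (2), 3.1, (10), (11) and Lemma 2.1, we obtain

$$\sigma_K\Big(\sum_lw_lv_l+p_1(x')+p_2(y')\Big)\ge0.$$

Scaling $(w,x',y')$ to $(\varepsilon w,\varepsilon x',\sqrt\varepsilon\,y')$ shows that this holds for all $w\in\mathbb R^e$.

Let $K_1$ be the set of $\mu\in K$ orthogonal to $p_1(X)$ and to all the $v_l$. Take the infimum over $w$ and $x'$. By the minimax theorem, $K_1$ is nonempty and $\sigma_{K_1}(p_2(y'))\ge0$ on $Y$. Lemma 4.3 gives $\mu\in K_1$ such that $\langle\mu,p_2\rangle$ has index at most $s$ on $Y$. By Carathéodory's theorem, $\mu=\int c\,d\lambda$ for a multiplier $\lambda$ carried by at most $s+1$ points. Thus $L_i=\langle\mu,p_i\rangle$.

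We have $L_1=0$, and $L_2\ge0$ on the common kernel of boundedly many continuous linear functionals. As the forms in the theorem, take these functionals, those of Step 1, those defining $R'$ in $R$, and the $q_l$. This gives (i).

Let $j\ge3$ be odd and let $d$ be as in (ii). By (A), $d\in R'$. Since $\mu$ is orthogonal to the $v_l$, (9) gives

$$L_j(d)=\sum_{k_l<j}q_l(d)\,\langle\mu,r_{jl}(d)\rangle=0.\qquad∎$$

**Example 4.6:** Assumption 4.1 holds for finite $\Gamma$. It also holds for smooth semi-infinite problems with finite contact.

Let $\Gamma\subseteq\mathbb R^n$, and let $h_\gamma(x)$ be jointly $C^\infty$ near $\Gamma\times\{x_0\}$. Suppose that $\Gamma_0$ has $m$ points and that $u\ge\delta\operatorname{dist}(\cdot,\Gamma_0)^r$ for some $\delta>0$ and some integer $r\ge1$. Replace each Taylor coefficient in $x$ of positive degree by its Taylor polynomials in $\gamma$ of degree $r-1$ at the points of $\Gamma_0$, cut off away from those points. The error is $O(\|x\|u)$. Hence 3.1 holds with $\theta=1/2$, and 4.1 holds with $s=m\binom{n+r-1}{n}$.

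Some dependence of $N$ on $s$ is unavoidable. Take $G\equiv-1$ and $f_\alpha(x)=2\langle\alpha,x\rangle-|\alpha|^2-|x|^2/2$, with $\alpha$ in the unit ball of $\mathbb R^n$. Near $0$ we have $F(x)=|x|^2/2$, while the only multiplier has $L_2=-|x|^2/2$.

**Example 4.7:** For odd $j\ge3$, let $\pi_j(x):=\sum_nx_n^j$ on $\ell_2$. This form does not vanish identically on the zero set of finitely many forms of odd degree less than $j$.

To see this, suppose it did, and apply Lemma 4.5 to those forms together with $\pi_j$. By (b), the $q_l$ of degree $j$ can be varied freely near zero while the others stay zero. So they do not occur in the representation (a) of $\pi_j$, and $\pi_j$ is a sum of at most $e$ products of forms of positive degree. For $n>2e$ the factors have a common nonzero zero in $\mathbb C^n$. That point is singular for $\pi_j$ on $\mathbb C^n$, which is impossible.

Now work on $\ell_2\times\ell_2$ with $G\equiv-1$.

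(a) Let $f_1=\pi_5(x)+\pi_3(y)$ and $f_2=-\pi_5(x)$, up to arbitrary terms $o(\|(x,y)\|^5)$. The inequality in (1) holds for every direction at every order up to five. The third-order equality in Theorem 4.2 can be met, by $\lambda=(0,1)$ only. The fifth-order equality can be met, by $\lambda=(\frac12,\frac12)$ only. No multiplier meets both, so the origin is not a local minimiser. Using one multiplier for all orders is therefore stronger than testing the orders separately.

(b) For odd $k\ge5$, let

$$f_1=\|x\|^2\|y\|^2+\pi_k(y),\qquad f_2=\|x\|^2\|y\|^2+\pi_k(x).$$

If $\|y\|\le\|x\|\le1$, then $f_1\ge0$, and symmetrically for $f_2$. So the origin is a local minimiser. The cone $M$ is the union of the two factors, and $L_k=\lambda_1\pi_k(y)+\lambda_2\pi_k(x)$. No choice of a multiplier and finitely many forms of odd degree makes $L_k$ vanish on $M\cap Z_k$. Hence the admissible subspace cannot be omitted from Theorem 4.2.
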